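# On the Gap in the Minimax Formula for Independence Systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Faragó's minimax formula compares the maximum weight $\nu$ of a common independent set of several independence systems with the least total rank $f$ of a splitting of the weights into integer parts. We ask how large $f$ can be when the polytopes of the systems have an integral intersection, that is, when the formula is exact for real splittings. Under this assumption we prove $f\le\nu(\nu+1)/2$, and for every large $\nu$ we construct an example with $f\ge\nu^{1.29}$. The number of systems and the underlying set grow with $\nu$, as they must. We also give, for each $s\ge1$, a family in which the formula holds for all weightings divisible by $2^s$ and fails by a factor of at least $1+s/2$ for unit weights.

## 1. Introduction

By the Matroid Intersection Theorem of Edmonds [3], the maximum weight of a common independent set of two matroids is certified by splitting the weights into two integer parts. Faragó [5] studied the families of arbitrary independence systems for which such certificates always exist. He proposed a parity criterion for them, and showed that their optimum can be computed in polynomial time from a weighted rank oracle.

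The parity criterion is not sufficient, as we shall see after Theorem 3. The algorithm is unaffected, and it needs only that *real* splittings give the optimum. This weaker property is equivalent to Faragó's criterion with the modulus 2 replaced by infinitely many moduli. It is therefore natural to ask how much of the integer formula follows from it.

Two special cases are classical. For partition matroids with unit capacities nothing is lost, by the polyhedral form of the Perfect Graph Theorem (Fulkerson [6], Lovász [8]). For loopless matroids with one circuit each, the assumption says that the circuits define an ideal clutter. The formula can then fail: the four triangles of $K_4$ give 5 instead of 4 (see Seymour [10]). But it fails by a factor of at most 2, since the all-$\frac12$ vector lies in every polytope. We know of no earlier example, for any systems with this property, in which the factor exceeds 2.

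Our main result is that in general the factor can be a fixed positive power of the optimum. We also show that it is at most linear in the optimum. The best exponent is left undetermined.

## 2. Definitions, problem statement

An *independence system* on a set $S$ of $n\ge1$ elements is a nonempty family $\mathcal F$ of subsets of $S$ closed under taking subsets. Its *rank function* is

$$r(x)=\max\{x(A):A\in\mathcal F\}\qquad(x\in\mathbb R_+^S).$$

We write $\chi_X$ for the characteristic vector of $X$, and put $r(X)=r(\chi_X)$ and $\mathbf 1=\chi_S$. The *rank* of $\mathcal F$ is $r(S)$.

Let $\mathcal F_1,\dots,\mathcal F_m$ be independence systems on $S$ with rank functions $r_1,\dots,r_m$. For $w\in\mathbb Z_+^S$ put

$$\begin{aligned}
\nu(w)&=\max\{w(A):A\in\mathcal F_1\cap\dots\cap\mathcal F_m\},\\
g(w)&=\min\{r_1(x_1)+\dots+r_m(x_m):x_i\in\mathbb R_+^S,\ x_1+\dots+x_m=w\},\\
f(w)&=\min\{r_1(x_1)+\dots+r_m(x_m):x_i\in\mathbb Z_+^S,\ x_1+\dots+x_m=w\}.
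\end{aligned}$$

Then $\nu\le g\le f$, and $f$ is monotone and subadditive. The *minimax property* of [5] is the identity $f=\nu$.

**Definition.** *A family has the* real minimax property *if $g(w)=\nu(w)$ for every $w\in\mathbb Z_+^S$.*

Let $P_i$ be the convex hull of the characteristic vectors of the members of $\mathcal F_i$, and let $P=P_1\cap\dots\cap P_m$. The following equivalences use the convexity argument of [5].

**Proposition.** *The following are equivalent:*

(a) *the family has the real minimax property;*

(b) *for some integer $q\ge1$, $f(qw)=q\nu(w)$ holds for all $w\in\mathbb Z_+^S$;*

(c) *for infinitely many integers $q\ge1$, $f(qw)$ is divisible by $q$ for all $w\in\mathbb Z_+^S$;*

(d) *$P$ has integral vertices.*

**Proof.** The number $g(w)$ is the value of the linear program

$$\min\Big\{\sum_i\lambda_i:\ x_i(A)\le\lambda_i\ (A\in\mathcal F_i),\quad x_i\ge0,\quad\sum_i x_i=w\Big\}.$$

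By duality, $g(w)=\max\{wx:x\in P\}$. The integer points of $P$ are the common independent sets, so (d) implies (a).

Let $q$ be a common multiple of the nonzero subdeterminants of the constraint matrix, which does not depend on $w$. Multiplying an optimal vertex by $q$ gives $f(qw)=qg(w)$. So (a) implies (b). Taking multiples of $q$ shows that (b) implies (c).

Rounding up a real splitting gives $qg(w)\le f(qw)\le qg(w)+mn$ for every $q$. Thus (c) forces $g(w)$ to be an integer. An objective vector and its positive part have the same maximum over $P$, so every integer objective has an integer maximum. Now (d) follows from the Edmonds–Giles Theorem [4]. ■

Our problem is to estimate

$$\Phi(k)=\sup f(w),$$

where the supremum is over all families with the real minimax property and all $w$ with $\nu(w)=k$.

## 3. Results

**Theorem 1.** *Let $\gamma=\log_4 6=1.292\ldots$. For every integer $k\ge2$ there is a family with the real minimax property such that*

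$$\nu(\mathbf 1)=k\qquad\text{and}\qquad f(\mathbf 1)\ge\frac{k^{\gamma}}{12\sqrt{\log_2k}}.$$

The proof uses four lemmas. The first turns splitting into a problem of covering the elements by multiples of valid inequalities. The next two give a system in which a cheap cover must cover some element far more than necessary. The last makes this waste accumulate.

Let $\mathcal F$ be an independence system with rank function $r$, in which all singletons are independent. Its antiblocker [6] is the polytope

$$Q(\mathcal F)=\{a\in\mathbb R_+^S:r(a)\le1\}\subseteq[0,1]^S.$$

A *generated system* is such an $\mathcal F$ together with a finite set of vectors, called *generators*, which contains $0$ and has convex hull $Q(\mathcal F)$. A one-element system has the generators $0$ and $1$. The *knapsack family* of a generated system consists of the independence systems

$$\mathcal K_a=\{X\subseteq S:a(X)\le1\},$$

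one for each generator $a$.

A *cover* is a finite sequence of pairs $(B_t,a^t)$, where $B_t\ge0$ is real and $a^t$ is a generator, such that every $e\in S$ satisfies $B_ta^t_e\ge1$ for at least one $t$. Its *cost* is $\sum_tB_t$. Let $\kappa(\mathcal F)$ be the infimum of the costs of covers.

**Lemma 1.** *Let $\mathcal F$ be a generated system with rank function $r$.*

(i) *Its knapsack family satisfies $\nu(w)=g(w)=r(w)$ for all $w\in\mathbb Z_+^S$.*

(ii) *If $X$ has rank $\rho$ in $\mathcal K_a$, then at most $\rho$ elements $e\in X$ satisfy $a_e\le1/(\rho+1)$.*

(iii) *There is a family with the real minimax property for which $\nu(\mathbf 1)$ is the rank of $\mathcal F$ and $f(\mathbf 1)\ge\kappa(\mathcal F)/2$.*

**Proof.** (i) Each $\mathcal K_a$ contains $\mathcal F$, so $r(w)\le\nu(w)\le g(w)$. For $w\ne0$ we have $w/r(w)\in Q(\mathcal F)$. Hence $w=\sum_a\mu_aa$ with $\mu_a\ge0$ and $\sum_a\mu_a=r(w)$. The rank of $\mu_aa$ in $\mathcal K_a$ is at most $\mu_a$, so $g(w)\le r(w)$.

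(ii) Any $\rho+1$ such elements would be independent in $\mathcal K_a$.

(iii) Take $N>\kappa(\mathcal F)/2$ copies of $\mathcal F$ on disjoint sets. Call a set independent if it is an independent set of one copy. The new system has the same rank. Its antiblocker is $Q(\mathcal F)^N$, and we take all $N$-tuples of old generators as its generators. By (i), its knapsack family has the real minimax property.

An optimal integer splitting of $\mathbf 1$ is a partition of the underlying set. Let its nonempty classes be $X_t$, with $X_t$ assigned to $\mathcal K_{a^t}$ and having rank $\rho_t$ there. Then $\rho_t\ge1$ and $\sum_t\rho_t=f(\mathbf 1)$.

Call $e\in X_t$ *exceptional* if $a^t_e\le1/(\rho_t+1)$. By (ii) there are at most $f(\mathbf 1)$ exceptional elements. If $f(\mathbf 1)\ge N$ we are done. Otherwise some copy has no exceptional element, and the pairs $(\rho_t+1,a^t)$, restricted to that copy, form a cover of cost at most $2f(\mathbf 1)$. ■

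Let $\mathcal G_1,\dots,\mathcal G_p$ be generated systems on disjoint sets $S_1,\dots,S_p$, and let $1\le b\le p$. Define $U_b[\mathcal G_1,\dots,\mathcal G_p]$ to consist of the sets $X\subseteq S_1\cup\dots\cup S_p$ which meet at most $b$ of the $S_v$ and satisfy $X\cap S_v\in\mathcal G_v$ for every $v$. Vectors on $S_v$ are extended by zeros. The next lemma is an analogue of Chvátal's description of stable set polytopes under substitution [1].

**Lemma 2.** *The following vectors can be taken as generators of $U_b[\mathcal G_1,\dots,\mathcal G_p]$:*

(A) *the generators of the individual systems $\mathcal G_v$;*

(B) *the vectors $\frac1b\sum_{v\in T}a^v$, where $|T|>b$ and each $a^v$ is a nonzero generator of $\mathcal G_v$.*

**Proof.** For $a\ge0$, let $\beta_v$ be the rank in $\mathcal G_v$ of the restriction of $a$ to $S_v$. The rank $r(a)$ in the new system is the sum of the $b$ largest $\beta_v$. So all listed vectors lie in the antiblocker.

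Conversely, let $r(a)\le1$. If $\beta_v>0$, write the restriction of $a$ to $S_v$ as $\beta_vy^v$. Then $y^v$ has rank exactly 1 in $\mathcal G_v$. It is therefore a convex combination of *nonzero* generators, since a positive coefficient on $0$ would make its rank less than 1. With $T(\tau)=\{v:\beta_v>\tau\}$ we have

$$a=\int_0^\infty\sum_{v\in T(\tau)}y^v\,d\tau,\qquad r(a)=\int_0^\infty\min\{b,|T(\tau)|\}\,d\tau.\tag{1}$$

For nonempty $T$, the vector $\sum_{v\in T}y^v$ is $\min\{b,|T|\}$ times a convex combination of listed vectors. These are of type (A) if $|T|\le b$ and of type (B) otherwise. By (1), $a$ is a nonnegative combination of listed vectors with coefficient sum $r(a)\le1$. As $0$ is listed, $a$ lies in their convex hull. ■

We always use these generators for $U_b$.

**Lemma 3.** *For all integers $d,j\ge0$ there is a generated system $\mathcal H_{d,j}$ of rank $2^d$, on $2^d\sum_{i=0}^j\binom di$ elements, whose nonzero generators satisfy*

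$$\sum_ea_e^2\le1\qquad\text{and}\qquad\max_ea_e\ge2^{-j}.\tag{2}$$

**Proof.** Let $\mathcal H_{0,j}$ be the one-element system. For $d\ge1$, using disjoint copies, put

$$\begin{aligned}
\mathcal H_{d,0}&=U_2[\mathcal H_{d-1,0},\mathcal H_{d-1,0}],\\
\mathcal H_{d,j}&=U_2[\mathcal H_{d-1,j},\mathcal H_{d-1,j},\mathcal H_{d-1,j-1},\mathcal H_{d-1,j-1}]\qquad(j\ge1).
\end{aligned}$$

The rank doubles at each step, and the number of elements follows from Pascal's identity.

We prove (2) by induction on $d$. Nonzero generators of type (A) inherit it. A generator of type (B) occurs only for $j\ge1$, and has $|T|\in\{3,4\}$. Its sum of squares is at most $|T|/4\le1$. Moreover, $T$ must include one of the two copies of $\mathcal H_{d-1,j-1}$. In that copy it has a coordinate of at least $\frac12\cdot2^{-(j-1)}=2^{-j}$. ■

**Lemma 4.** *Let $\mathcal H$ be a generated system of rank $k_0$ on $h$ elements, and let $0<\delta\le1$. Suppose that its nonzero generators satisfy $\sum_ea_e^2\le1$ and $\max_ea_e\ge\delta$. Then for every integer $L\ge1$ there is a generated system $\mathcal T_L$ of rank $k_0+L-1$ with*

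$$\kappa(\mathcal T_L)^2\ge L\delta h.$$

**Proof.** Put $\mathcal T_1=\mathcal H$. To obtain $\mathcal T_{L+1}$, take one copy of $\mathcal H$, called the *root*, and a separate copy $\mathcal T_L^z$ of $\mathcal T_L$ for each root element $z$. The independent sets are those of the root, together with the sets

$$A\quad\text{and}\quad A\cup\{z\}\qquad(z\text{ in the root},\ A\in\mathcal T_L^z).$$

This is an independence system in which all singletons are independent, and its rank is one more than that of $\mathcal T_L$.

Its antiblocker consists exactly of the vectors

$$\Big(a,\ \big((1-a_z)\,y^z\big)_z\Big),\qquad a\in Q(\mathcal H),\quad y^z\in Q(\mathcal T_L^z).\tag{3}$$

Expression (3) is affine in each of the arguments $a$ and $y^z$ separately. We may therefore take as generators the vectors (3) in which $a$ and all the $y^z$ are generators.

For a generator $a$ of $\mathcal H$, at most $B^2$ elements satisfy $Ba_e\ge1$, because $\sum_ea_e^2\le1$. So every cover of $\mathcal T_1$ has $h\le\sum_tB_t^2\le(\sum_tB_t)^2$. This settles $L=1$.

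Now consider a cover of $\mathcal T_{L+1}$ of cost $M=\sum_tB_t$. Let $a^t$ and $y^{t,z}$ be the arguments in (3) of its $t$-th generator. Among the indices with $a^t\ne0$, choose $u$ with $B_u$ largest. Since the root is covered,

$$h\le\sum_{t:\,a^t\ne0}B_t^2\le B_uM.$$

Choose a root element $z$ with $a^u_z\ge\delta$. The pairs $\big(B_t(1-a^t_z),\,y^{t,z}\big)$ form a cover of $\mathcal T_L^z$. Its cost $M'$ satisfies

$$0\le M'\le M-\delta B_u\le M-\frac{\delta h}{M}.$$

Consequently $\kappa(\mathcal T_L)^2\le MM'\le M^2-\delta h$, and the induction is complete. ■

**Proof of Theorem 1.** Put $d=\lfloor\log_2k\rfloor-1$. Since $\sum_j\binom dj2^{-j}=(3/2)^d$, some $j$ satisfies

$$\binom dj2^{-j}\ge\frac{(3/2)^d}{d+1}.$$

Apply Lemma 4 to $\mathcal H_{d,j}$ with $\delta=2^{-j}$ and $L=k-2^d+1\ge2^d$. By Lemma 3, $\delta h\ge3^d/(d+1)$. Thus $\mathcal T_L$ has rank $k$ and

$$\kappa(\mathcal T_L)^2\ge\frac{6^d}{d+1}=\frac{(2^d)^{2\gamma}}{d+1}\ge\frac{(k/4)^{2\gamma}}{\log_2k}=\frac{k^{2\gamma}}{36\log_2k}.$$

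Lemma 1(iii) gives the required family. ■

In the other direction, the gap is bounded in terms of the optimum alone. The proof imitates the removal of a clique meeting all maximum stable sets of a perfect graph [8]. A similar recursion bounds the chromatic number of perfectly divisible graphs [7].

**Theorem 2.** *If a family has the real minimax property, then for every $w\in\mathbb Z_+^S$*

$$f(w)\le\frac{\nu(w)(\nu(w)+1)}2.$$

**Proof.** We use induction on $k=\nu(w)$. If $k=0$, each element of positive weight is dependent in some $\mathcal F_i$. Assigning its weight to that system gives $f(w)=0$.

Let $k\ge1$ and take an optimal real splitting $x_1,\dots,x_m$. Its ranks sum to $k$, so $\lambda=r_i(x_i)$ is positive for some $i$. Put

$$X=\{e:x_i(e)\ge\lambda/k\}.$$

Then $\chi_X\le w$, and $r_i(X)\le(k/\lambda)\,r_i(x_i)=k$.

Let $A$ be a common independent set of weight $k$. The inequalities $x_l(A)\le r_l(x_l)$, $l=1,\dots,m$, sum to an equality, so $x_i(A)=\lambda$. At most $k$ elements of $A$ have positive weight, hence one of them belongs to $X$. It follows that $\nu(w-\chi_X)\le k-1$. Therefore

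$$f(w)\le r_i(X)+f(w-\chi_X)\le k+\frac{k(k-1)}2.\qquad■$$

By the Proposition, each family of Theorem 1 satisfies $f(qw)=q\nu(w)$ for some $q$, but we have not controlled this modulus. A smaller construction gives an unbounded ratio with explicit moduli. The cost counted in its proof is that of the max-coloring problem (see [9]).

**Theorem 3.** *Let $s\ge1$ and $q=2^s$. There is a family on fewer than $2(s+2)q^2$ elements such that $f(qw)=q\nu(w)$ for all $w\in\mathbb Z_+^S$, while*

$$\nu(\mathbf 1)=q\qquad\text{and}\qquad f(\mathbf 1)\ge(1+s/2)\,q.$$

**Proof.** Put $N=(s+2)q$. For $0\le i\le s$, a *block of type $i$* is obtained by applying $U_{2^i}$ to $N$ one-element systems. Let $\mathcal G_i$ be the direct sum of $q/2^i$ such blocks, that is, the result of applying $U_{q/2^i}$ to them. We use the knapsack family of

$$\mathcal F=U_1[\mathcal G_0,\dots,\mathcal G_s].$$

There are $N(2q-1)$ elements, and $\nu(\mathbf 1)=q$ by Lemma 1(i). A generator of $\mathcal F$ is an arbitrary tuple of generators of the $\mathcal G_i$. It is nonzero on at most one block of each type $i$. On that block it is a unit vector or has the form $2^{-i}\chi_T$ with $|T|>2^i$.

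We claim that every $w\in\mathbb Z_+^S$ is a sum of $r(w)$ generators, where $r$ is the rank function of $\mathcal F$. For a block, decompose $w$ into the characteristic vectors of its level sets, as in (1). In a direct sum, both the ranks and the numbers of terms add. Under $U_1$ the rank is the maximum of the ranks, and we combine the decompositions term by term after padding them with zeros. This proves the claim.

For each generator $a$, the vector $qa$ is integral and has rank at most $q$ in $\mathcal K_a$. Hence $f(qw)\le qr(w)=q\nu(w)$, and equality follows.

Suppose now that $f(\mathbf 1)<(1+s/2)q=N/2$. For an optimal splitting of $\mathbf 1$, define $X_t$, $a^t$, $\rho_t$ and the exceptional elements as in the proof of Lemma 1(iii). There are at most $f(\mathbf 1)$ classes and at most $f(\mathbf 1)$ exceptional elements.

Fix a block of type $i$. If $a^t$ restricts to zero or to a unit vector on this block, then $X_t$ contains at most one nonexceptional element of the block. Since $N>2f(\mathbf 1)$, some nonexceptional element of the block lies in a class $X_t$ whose generator restricts to $2^{-i}\chi_T$. For this class $2^{-i}>1/(\rho_t+1)$, that is, $\rho_t\ge2^i$.

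Different blocks of the same type give different classes. So at least $q/2^i$ classes have $\rho_t\ge2^i$, and

$$f(\mathbf 1)=\sum_{l\ge1}|\{t:\rho_t\ge l\}|\ge q+\sum_{i=1}^s2^{i-1}\frac q{2^i}=(1+s/2)\,q.$$

This is a contradiction. ■

Theorem 1 of [5] asserts that a family has the minimax property whenever $f(2w)$ is even for every $w$. The case $s=1$ above contradicts this. The gap in the proof in [5] is in the case $f(2w_0-2e_i)=f(2w_0)$. The doubled splitting used there sums to $2w_0-2e_i$, whereas a splitting of $2w_0$ is needed. Theorem 2 of [5] does not depend on this step, since $f=\nu$ implies $g=\nu$ directly.

Finally, we show that the families of Theorem 1 have to be large.

**Theorem 4.** *For any $m$ independence systems on $n$ elements and any $w\in\mathbb Z_+^S$,*

$$f(w)\le\min\big\{m,\ 1+2\lceil\log_22n\rceil(1+2\ln n)\big\}\,g(w).$$

**Proof.** Take an optimal real splitting $x_1,\dots,x_m$. Assign the whole weight of each element $e$ to a system for which $x_i(e)$ is largest. The $i$-th part is then at most $mx_i$, which proves the first bound.

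For the second, we may assume that at most $n$ of the $x_i$ are nonzero. Indeed, replace $x_i$ by $\mu_ix_i$, where $\mu$ is a basic optimal solution of

$$\min\Big\{\sum_i\mu_ir_i(x_i):\ \sum_i\mu_ix_i=w,\ \mu\ge0\Big\}.$$

The vectors $\lfloor x_i\rfloor$ have total rank at most $g(w)$. They leave an integer remainder $w'$ with $w'(S)\le n^2$.

Put $J=\lceil\log_22n\rceil$. For $1\le t\le J$, let $X_{i,t}$ be the set of elements $e$ for which the $t$-th binary digit of the fractional part of $x_i(e)$ is 1. The later digits contribute at most $n2^{-J}\le1/2$ to each coordinate of $w'$. Since $w'$ is integral and $2^{-t}\chi_{X_{i,t}}\le x_i$, we get

$$\sum_{i,t}2^{1-t}\chi_{X_{i,t}}\ge w',\qquad\sum_{i,t}2^{1-t}r_i(X_{i,t})\le2Jg(w).$$

We finish by the greedy covering argument [2]. Let $z$ be a nonzero integer vector with $0\le z\le w'$. By averaging, some nonempty set $Y=X_{i,t}\cap\operatorname{supp}z$ satisfies

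$$r_i(Y)\le2Jg(w)\,\frac{|Y|}{z(S)}.$$

Starting from $z=w'$, subtract $\chi_Y$ and repeat. The total rank used is at most $2Jg(w)\sum_{l=1}^{n^2}1/l\le2J(1+2\ln n)\,g(w)$. ■

**Corollary.** *For every integer $k\ge2$,*

$$\frac{k^{\log_46}}{12\sqrt{\log_2k}}\le\Phi(k)\le\frac{k(k+1)}2,$$

*and $\Phi(2)=3$. Among families with the real minimax property on at most $n$ elements, the supremum of $f(w)/\nu(w)$ over weightings with $\nu(w)>0$ is $\Omega(\log n)$ and $O(\log^2n)$.* ■

## 4. Concluding remarks

The real minimax property is exactly the condition under which the convex program in Faragó's algorithm has the value $\nu(w)$ for every $w$. By Theorem 1, integer splittings need not certify this value within a constant factor, or even within a factor polylogarithmic in $\nu(w)$. By Theorem 2, they always give a quadratic bound.

We have not determined the order of $\Phi(k)$. A system with a larger value of $\delta h$ relative to its rank could raise the exponent through Lemma 4. That lemma cannot go beyond $3/2$, however, since $\mathbf 1/k_0\in Q(\mathcal H)$ forces $h\le k_0^2$.

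Our examples use knapsack systems, and we do not know whether $f/\nu$ is bounded for families of matroids with the real minimax property. We also do not claim that the examples with large ratios satisfy the original parity condition. Does that condition alone bound $f/\nu$?
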